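\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\p}{\partial}
\newcommand{\xx}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A short convergence proof for the neural network discretization of a free boundary problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a free boundary problem, the domain has to be computed together with the solution. For a modified Hele-Shaw problem, Zhao, Hao and Hu represented the boundary by a neural network and proved that the loss of a regularized boundary integral equation can be made arbitrarily small. In this paper, we give a short, self-contained proof of their theorem. We vary the curve and the regularization parameter together, so that all the error estimates reduce to one derivative bound and one elementary integral. The proof needs two derivatives instead of three. For a network of accuracy $\delta$, it improves the bound on the loss from $O(\delta^{1/8})$ to $O(\delta^{1/4})$ with the original regularization parameter, and to $O(\delta)$ with a smaller one.
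\end{abstract}
\maketitle

\section{Introduction}

Free boundaries appear in models of fluid interfaces, solidification and tissue growth. A basic example is the flow in a Hele-Shaw cell \cite{ST}. Boundary integral methods suit such problems because they leave the interface as the only unknown. Their kernels are singular, however, and the effect of smoothing the kernels has to be estimated. Hao, Hu, Li and Song \cite{HHLS} did so in their analysis of a tumor growth model. For Gaussian smoothing on a fixed smooth curve, the error has been studied through local expansions \cite{BL,Zhou}, and it is of first order for the uncorrected logarithmic kernel.

Neural networks offer another way to discretize: one minimizes the residual of the equation over a class of networks. Sirignano and Spiliopoulos \cite{SS} used universal approximation to show that this residual can be made small for a class of parabolic equations. Zhao, Hao and Hu \cite{ZHH} combined the two approaches for a modified Hele-Shaw problem with surface tension. Their convergence theorem \cite[Theorem 4.1]{ZHH} provides a network with loss at most $K\delta^{1/8}$. The network is taken within $C^3$ distance $\delta$ of an exact boundary, by Hornik's theorem \cite{Hornik}. The rest of their proof, which is the only one we know of, has two parts:
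\begin{itemize}
\item[1)] on the exact boundary, the error caused by the regularization parameter $\tau$ is split into three singular integrals, which are bounded by Lemmas 7.6--7.8 of \cite{HHLS}, using one derivative of the curvature;
\item[2)] for fixed $\tau$, the error caused by passing to the network is split into three further terms, which are estimated separately to give $O(\tau^{-3}\delta^{1/2})$.
\end{itemize}
The two errors are then balanced by taking $\tau=\delta^{1/8}$.

We shall replace both parts by a single estimate. We join the exact boundary to the network by a straight path, and increase the square $t$ of the regularization parameter from $0$ to $\tau^2$ along the way. The $t$-derivative of the whole integrand is at most $C/(u^2+t)$, where $u$ is the angle between the source and target points. Integrating this bound gives the theorem. No estimate from \cite{HHLS} or \cite{ZHH} is used, and we include the classical proof of the density of networks from \cite{LLPS,Pinkus}. Sections 2 and 3 recall the setting of \cite{ZHH}, and Section 4 contains the proof.

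\section{The model problem}

Given $\mu,\beta>0$, the stationary modified Hele-Shaw problem asks for a bounded domain $\Omega\subset\mathbb{R}^2$ with $C^2$ boundary and a pressure $\sigma\in C^2(\Omega)\cap C^1(\overline\Omega)$ satisfying
\begin{equation}\label{model}
\left\{
\begin{array}{ll}
-\Delta\sigma+\sigma=0 \hspace{2em} &\text{in }\Omega,\\
\sigma=\mu+\kappa &\text{on }\p\Omega,\\
\frac{\p\sigma}{\p{\bm n}}=\beta &\text{on }\p\Omega.
\end{array}
\right.
\end{equation}
Here $\kappa$ is the curvature and ${\bm n}$ is the outward unit normal. The disk of radius $R_S$ is a solution when $\beta=(\mu+1/R_S)I_1(R_S)/I_0(R_S)$, where $I_0,I_1$ are modified Bessel functions. Non-circular solutions are obtained by bifurcation in \cite[Section 2]{ZHH}.

As in \cite{ZHH}, we fix any solution whose boundary is a polar graph away from the origin:
\[
\p\Omega:\ r=R(\theta),\hspace{2em} R(\theta+2\pi)=R(\theta),\hspace{2em} R_*\triangleq\min R>0.
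\]

\section{The numerical method}

\subsection{The boundary integral equation}
The fundamental solution of $-\Delta+1$ in the plane is
\begin{equation}\label{G}
G_1(r)=\frac i4H_0^{(1)}(ir)=\frac1{2\pi}K_0(r)=-\frac1{2\pi}I_0(r)\ln r+\phi(r),
\end{equation}
where $I_0$ and $\phi$ are entire functions \cite[9.6.4, 9.6.13]{AS}. For $\xx\in\p\Omega$ and $r=|\xx-\y|$, Green's formula on the boundary and Gauss's identity (see \cite[Chapter 6]{Kress} for the underlying jump relations) read
\[
\frac{\sigma(\xx)}2=\int_{\p\Omega}\Big[G_1(r)\frac{\p\sigma(\y)}{\p{\bm n}_y}-\sigma(\y)\frac{G_1'(r)}{r}(\y-\xx)\cdot{\bm n}_y\Big]\dif S_y,
\]
\[
\frac12=\int_{\p\Omega}\frac{(\y-\xx)\cdot{\bm n}_y}{2\pi r^2}\,\dif S_y.
\]
Subtracting $\sigma(\xx)$ times the second identity from the first, and inserting the boundary conditions, we get
\begin{equation}\label{bie}
\int_{\p\Omega}\Big[\beta G_1(r)-\Big((\mu+\kappa(\y))Q(r)-\frac{\kappa(\y)-\kappa(\xx)}{2\pi r^2}\Big)(\y-\xx)\cdot{\bm n}_y\Big]\dif S_y=0,
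\end{equation}
where
\begin{equation}\label{Q}
Q(r)=\frac{G_1'(r)}r+\frac1{2\pi r^2}.
\end{equation}

\subsection{Regularization and the loss function}
Let $\rho\in C^2[0,2\pi]$ be positive, but not necessarily periodic. The corresponding curve and its curvature are
\[
\gamma_\rho(\theta)=\rho(\theta)(\cos\theta,\sin\theta),\hspace{2em}
\kappa_\rho=\frac{\rho^2+2(\rho')^2-\rho\rho''}{[\rho^2+(\rho')^2]^{3/2}}.
\]
For $\tau\ge0$ and $\theta,\hat\theta\in[0,2\pi]$, set
\begin{gather*}
A=\beta\sqrt{\rho^2(\theta)+[\rho'(\theta)]^2},\hspace{1.5em}
B=\mu+\kappa_\rho(\theta),\hspace{1.5em}
E=\frac{\kappa_\rho(\theta)-\kappa_\rho(\hat\theta)}{2\pi},\\
D=\sqrt{\rho^2(\theta)+\rho^2(\hat\theta)-2\rho(\theta)\rho(\hat\theta)\cos(\hat\theta-\theta)+\tau^2},
\end{gather*}
and
\begin{equation}\label{P}
\begin{split}
P&=\det\big(\gamma_\rho(\theta)-\gamma_\rho(\hat\theta),\,\gamma_\rho'(\theta)\big)\\
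&=\rho^2(\theta)+\rho(\hat\theta)\rho'(\theta)\sin(\hat\theta-\theta)-\rho(\hat\theta)\rho(\theta)\cos(\hat\theta-\theta).
\end{split}
\end{equation}
In this notation, the regularized operator of \cite[(3.12)]{ZHH} is
\begin{equation}\label{L}
\mathcal{L}_\tau[\rho](\hat\theta)=\int_0^{2\pi}M\,\dif\theta,\hspace{1.5em}
M=A\,G_1(D)-WP,\hspace{1.5em} W=B\,Q(D)-\frac E{D^2}.
\end{equation}
For $\rho=R$, $\tau=0$, $\xx=\gamma_R(\hat\theta)$ and $\y=\gamma_R(\theta)$, we have $D=|\xx-\y|$, $A\,\dif\theta=\beta\,\dif S_y$ and $P\,\dif\theta=(\y-\xx)\cdot{\bm n}_y\,\dif S_y$. Thus \eqref{bie} says that
\begin{equation}\label{exact}
\mathcal{L}_0[R]\equiv0.
\end{equation}

The networks of width $N$ with activation function $\Psi$ form the set
\begin{equation}\label{set}
\mathcal{C}^N=\Big\{\theta\mapsto\sum_{i=1}^Na_i\Psi(b_i\theta+c_i)+d\ :\ a_i,b_i,c_i,d\in\mathbb{R}\Big\}.
\end{equation}
Given a probability density $\nu$ on $[0,2\pi]$, the method minimizes the loss \cite[(3.15)]{ZHH}
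\begin{equation}\label{J}
J_\tau(\rho)=\int_0^{2\pi}\big(\mathcal{L}_\tau[\rho](\hat\theta)\big)^2\nu(\hat\theta)\,\dif\hat\theta+\sum_{j=0}^2\big(\rho^{(j)}(0)-\rho^{(j)}(2\pi)\big)^2.
\end{equation}
It is denoted by $J$ in \cite{ZHH}; we display its dependence on $\tau$.

\section{Convergence of the discretization}

We write $\|f\|_{C^k}=\max_{0\le j\le k}\max_{[0,2\pi]}|f^{(j)}|$. The letter $C$ stands for constants that depend only on $R$, $\mu$ and $\beta$.

\subsection{The residual estimate}
Only rough bounds on the kernels are needed. By \eqref{G} and \eqref{Q}, on any bounded interval $0<r\le r_0$,
\begin{equation}\label{kernel}
G_1,\,G_1'=O(r^{-1}),\hspace{2em} G_1'',\,Q=O(r^{-2}),\hspace{2em} Q'=O(r^{-3}).
\end{equation}
The singularity of $W$ will be absorbed by $P$, through a form of the classical inequality $|(\y-\xx)\cdot{\bm n}_y|\le C|\xx-\y|^2$ for closed $C^2$ curves \cite[Chapter 6]{Kress}. The graph of a network need not close up, but along our path the regularization makes up for the gap.

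\begin{lem}\label{residual}
Let $R\in C^2(\mathbb{R})$ be positive and $2\pi$-periodic. If $0<\tau\le1$ and $\rho\in C^2[0,2\pi]$ satisfies $\rho\ge R_*/2$ and $\|\rho-R\|_{C^2}\le\tau^2$, then
\[
\big|\mathcal{L}_\tau[\rho](\hat\theta)-\mathcal{L}_0[R](\hat\theta)\big|\le C\tau\hspace{2em}\text{for all }\hat\theta\in[0,2\pi].
\]
\end{lem}

\begin{proof}
For $0\le t\le\tau^2$, evaluate the quantities in \eqref{L} at the function
\[
\rho_t=R+\frac t{\tau^2}(\rho-R)
\]
and the regularization parameter $\sqrt t$. Then $M$ is the integrand of $\mathcal{L}_0[R]$ at $t=0$, and that of $\mathcal{L}_\tau[\rho]$ at $t=\tau^2$.

Each of $A,B,E,P,D^2$ is a smooth function of $t,\theta,\hat\theta$ and of the values of $\rho_t,\rho_t',\rho_t''$ at $\theta$ and $\hat\theta$, on the region where the values of $\rho_t$ are positive. These arguments stay in a fixed compact subset of that region, since $\rho_t\ge R_*/2$ and $\|\rho_t\|_{C^2}\le\|R\|_{C^2}+1$. As $\|\p_t\rho_t\|_{C^2}\le1$, the chain rule shows that
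\begin{equation}\label{bounded}
A,\ B,\ E,\ P,\ D^2\ \text{ and their $t$-derivatives are bounded by }C.
\end{equation}

Let $u\in[0,\pi]$ be the distance from $\theta-\hat\theta$ to $2\pi\mathbb{Z}$. Discarding at most two values of $\theta$, we may assume $u>0$. Since $\sin(u/2)\ge u/\pi$,
\begin{equation}\label{lower}
D^2=\big(\rho_t(\theta)-\rho_t(\hat\theta)\big)^2+4\rho_t(\theta)\rho_t(\hat\theta)\sin^2\frac u2+t\ \ge\ \frac{R_*^2}{\pi^2}u^2+t.
\end{equation}
In particular, $M$ is smooth in $t\in[0,\tau^2]$. The curve $\gamma_R$ is periodic and $C^2$, so Taylor's formula gives $\gamma_R(\theta)-\gamma_R(\hat\theta)=\pm u\,\gamma_R'(\theta)+O(u^2)$. Hence the determinant \eqref{P} satisfies $|P|\le Cu^2$ at $t=0$. By \eqref{bounded} and \eqref{lower}, for all $t\in[0,\tau^2]$,
\begin{equation}\label{upper}
|P|\le C(u^2+t)\le CD^2.
\end{equation}

From \eqref{bounded} we have $D\le C$ and $|\p_tD|\le CD^{-1}$. Then \eqref{kernel} gives $|W|\le CD^{-2}$ and $|\p_tW|\le CD^{-4}$. In view of \eqref{upper}, each term on the right of
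\[
\p_tM=(\p_tA)\,G_1(D)+A\,G_1'(D)\,\p_tD-W\,\p_tP-P\,\p_tW
\]
is at most $CD^{-2}$ in absolute value. By \eqref{lower},
\begin{equation}\label{key}
|\p_tM|\le\frac C{u^2+t}.
\end{equation}
At $t=0$ the function $M$ is integrable in $\theta$, because $WP$ is bounded and $G_1(D)=O(1+|\ln u|)$. Integrating \eqref{key} in $t$ and $\theta$, we obtain
\[
\big|\mathcal{L}_\tau[\rho](\hat\theta)-\mathcal{L}_0[R](\hat\theta)\big|
\le2C\int_0^{\tau^2}\!\!\int_0^\infty\frac{\dif u\,\dif t}{u^2+t}
=C\int_0^{\tau^2}\frac{\pi\,\dif t}{\sqrt t}=2\pi C\tau.\qedhere
\]
\end{proof}

\subsection{Approximation by networks}
The next lemma is the one-dimensional case of \cite[Theorem 3]{Hornik}. Its proof follows Leshno, Lin, Pinkus and Schocken \cite{LLPS}; see also \cite{Pinkus}.

\begin{lem}\label{dense}
If $\Psi\in C^k(\mathbb{R})$ is bounded and non-constant, then $\bigcup_N\mathcal{C}^N$ is dense in $C^k[0,2\pi]$.
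\end{lem}

\begin{proof}
The closure $V$ of $\bigcup_N\mathcal{C}^N$ is a linear subspace of $C^k[0,2\pi]$. Choose a mollifier $\eta\in C_c^\infty(\mathbb{R})$ so narrow that the smooth bounded function $\psi=\Psi*\eta$ is non-constant. For all $b,c$, the function
\[
\psi(b\theta+c)=\int\Psi(b\theta+c-s)\,\eta(s)\,\dif s
\]
lies in $V$. Indeed, its Riemann sums are networks, and they converge in $C^k[0,2\pi]$ because $\Psi,\dots,\Psi^{(k)}$ are uniformly continuous on compact sets. Since $\psi$ is smooth, difference quotients in $b$ also converge in $C^k[0,2\pi]$. By induction, $\theta^j\psi^{(j)}(b\theta+c)\in V$ for all $j\ge0$ and all $b,c$.

A bounded non-constant function is not a polynomial, so for each $j$ there is a $c$ with $\psi^{(j)}(c)\ne0$. Taking $b=0$ gives $\theta^j\in V$. Finally, polynomials are dense in $C^k[0,2\pi]$: apply the Weierstrass theorem to the $k$-th derivative and integrate $k$ times.
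\end{proof}

\subsection{The convergence theorem}

\begin{thm}\label{main}
Let $k\ge2$, and let $\Psi\in C^k(\mathbb{R})$ be bounded and non-constant. Let $R\in C^k(\mathbb{R})$ be a positive $2\pi$-periodic solution of \eqref{exact}, for instance a free boundary of \eqref{model}. Then for every $0<\delta<1$ there is a network $\rho\in\bigcup_N\mathcal{C}^N$ with
\begin{equation}\label{close}
\rho\ge R_*/2,\hspace{2em}\|\rho-R\|_{C^k}\le\delta.
\end{equation}
Every such network satisfies
\begin{equation}\label{loss}
J_\tau(\rho)\le K\tau^2\hspace{2em}\text{for all }\tau\in[\delta^{1/2},1],
\end{equation}
where $K$ depends only on $R$, $\mu$ and $\beta$. In particular,
\begin{align}
J_\tau(\rho)&\le K\delta^{1/4}\le K\delta^{1/8}&&\text{for }\tau=\delta^{1/8},\label{old}\\
J_\tau(\rho)&\le K\delta&&\text{for }\tau=\delta^{1/2}.\label{new}
\end{align}
\end{thm}

\begin{proof}
Lemma \ref{dense}, with tolerance $\min\{\delta,R_*/2\}$, gives a network satisfying \eqref{close}. For any such network and $\delta\le\tau^2\le1$, Lemma \ref{residual} and \eqref{exact} give $|\mathcal{L}_\tau[\rho]|\le C\tau$ on $[0,2\pi]$. Since $R$ is periodic, $|\rho^{(j)}(0)-\rho^{(j)}(2\pi)|\le2\delta$ for $j=0,1,2$. Therefore
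\[
J_\tau(\rho)\le C^2\tau^2+12\delta^2\le(C^2+12)\tau^2.\qedhere
\]
\end{proof}

\begin{rem}
Theorem 4.1 of \cite{ZHH} is the bound $J_\tau(\rho)\le K\delta^{1/8}$ in \eqref{old}, with $k=3$. The $C^3$ boundary $R$, lying away from the origin, is assumed in Section 4 of that paper, and the value $\tau=\delta^{1/8}$ is fixed in the proof there. Like that theorem, Theorem \ref{main} gives no bound on the width $N$ and makes no claim about the output of a training algorithm.
\end{rem}

\section{Conclusion}
We have derived the convergence theorem of Zhao, Hao and Hu from the density of networks and the single bound \eqref{key}. When the curve and the regularization move together, the inequality $|P|\le CD^2$ holds along the whole path. This removes the need for separate regularization and perturbation estimates, for the cancellation in $Q$, and for any derivative of the curvature. As a result, the theorem extends to $C^2$ boundaries and activation functions, and the loss is $O(\delta)$ when $\tau=\delta^{1/2}$.

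\end{document}
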